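\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sign}{Sign}

\title{On the Sharp Lipschitz and H\"older Stability of\\
Set-Valued Lur'e Systems with Cocoercive Feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}

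\begin{document}
\maketitle

\begin{abstract}
To compute equilibria of passive set-valued Lur'e systems, Khanh and Le split off a single-valued part of the Lur'e operator and prove that it is Lipschitz continuous under a range condition. We determine how far this conclusion extends without that condition, in finite dimensions and for cocoercive (for instance, symmetric) feedthrough matrices. We characterize the maximal monotone feedback laws for which it holds for every such passive system. They are exactly the laws for which the equilibria, or equivalently the trajectories, of every such strictly passive system depend in a Lipschitz way on errors in the output equation. A subdifferential has this property if and only if the Jacobians of its resolvent lie in a cone generated by finitely many positive semidefinite matrices. The proof gives a converse of the Dikin--Stewart--Todd theorem on weighted projections. For $k$ planar Coulomb friction elements the property fails, and the best H\"older exponent valid for all these systems is $2^k/(2^{k+1}-1)$, both for the single-valued part and for the equilibria. This limits the accuracy of every algorithm that accesses the feedback law only through inexact resolvents.
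\end{abstract}

\section{Introduction}

Circuits with diodes, mechanical systems with friction and relay controllers can all be modelled as a passive system in feedback with a monotone relation (see, e.g., \cite{BT,CS,TBP}). Well-posedness of these set-valued Lur'e systems has been studied at length, and Khanh and Le \cite{KL} recently gave algorithms for their equilibria. We are concerned with the regularity result on which their general algorithm rests, and with the closely related question of how accurately an equilibrium can be computed. We consider the system
\begin{equation}\label{sys}
(\mathcal L_e)\quad
\left\{
\begin{aligned}
&\dot x(t)=-f(x(t))-Bu(t)\quad\text{a.e. }t\ge0,\\
&y(t)=Cx(t)-Du(t)+e(t),\\
&u(t)\in\F(y(t)),
\end{aligned}
\right.
\end{equation}
where $f:\R^d\to\R^d$ is Lipschitz continuous, $B,C,D$ are matrices and $\F:\R^m\rightrightarrows\R^m$ is maximal monotone. With $e=0$ and $\lambda=-u$, this is the system of \cite{KL}. The \emph{offset} $e$ may be a measurement error or the residual left by an inner iteration. Eliminating $y$ and $u$ gives
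\[
\dot x\in-f(x)-B\Phi_D(Cx+e),\qquad\text{where }\ \Phi_D:=(\F^{-1}+D)^{-1}.
\]
For a constant offset, an equilibrium $x^*(e)$ is thus a solution of
\begin{equation}\label{equil}
0\in f(x)+B\Phi_D(Cx+e).
\end{equation}

If the system is passive with storage matrix $P$, the approach of \cite{KL} is to write
\begin{equation}\label{split}
Pf+PB\Phi_DC=g+G,\qquad g:=Pf+(PB-C^T)\Phi_DC,\qquad G:=C^T\Phi_DC.
\end{equation}
The mapping $g$ is single-valued. By \cite[Lemma 7]{KL}, it is Lipschitz continuous under Assumption~4 of that paper: there is a vector $u_0$ such that
\begin{equation}\label{range}
\big(u_0+\rge(D+D^T)\big)\cap\Phi_D(Cx)\neq\emptyset\quad\text{whenever }\Phi_D(Cx)\ne\emptyset .
\end{equation}
This weakens a condition used earlier (see, e.g., \cite{TBP}), but it is still restrictive. It fails for two scalar relays with $C=I$ and $D=\mathrm{diag}(0,1)$. It is natural to ask for which laws $\F$ it can be dropped, and what is lost for the others.

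We answer the first question when $D$ is cocoercive, which includes every symmetric positive semidefinite $D$. The mapping $g$ is Lipschitz continuous for all passive systems if and only if $\F$ has a property that we call stable monotonicity. The same property is necessary and sufficient for the equilibria of all strictly passive systems to be Lipschitz continuous in $e$, and for their trajectories to be Lipschitz continuous in $e(\cdot)$ in the uniform norm. It is enough to test the equilibria of systems with a single state (Theorem~\ref{main}). For a subdifferential, the property holds if and only if there are finitely many vectors $v_j$ such that every Jacobian of the resolvent of $\F$ has the form
\begin{equation}\label{fg}
\sum_{j=1}^Nw_jv_jv_j^T,\qquad w_j\ge0
\end{equation}
(Theorem~\ref{subdiff}). The explicit Lipschitz constant of \cite{KL} cannot be kept: if $m\ge2$, it fails for every multivalued law other than the normal cone to a point (Proposition~\ref{const}).

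For the second question, we treat the basic law that is not stably monotone, namely Coulomb friction in the plane. With $k$ friction elements, the best H\"older exponent for $g-Pf$ and for $x^*$ is
\begin{equation}\label{alpha}
\alpha_k:=\frac{2^k}{2^{k+1}-1},\qquad\text{that is, }\ \frac23,\ \frac47,\ \frac8{15},\ \dots
\end{equation}
(Theorem~\ref{friction}). This bears on the closing question of \cite{KL}, which asks for algorithms that avoid resolvents of composite operators such as $G$. If the resolvents of the feedback law are known only to within $\delta$, then no algorithm based on them can guarantee an error of smaller order than $\delta^{\alpha_k}$ (Corollary~\ref{oracle}).

Several particular cases of the sufficiency statements are classical. For normal cones to polyhedra, Lipschitz dependence was proved for variational inequalities in \cite{Yen}, and for the Skorokhod problem and the play operator in \cite{DI,Krejci}. The closest converse that we know is due to Walkup and Wets \cite{WW}, who characterized polyhedra among closed convex sets by the Lipschitz behavior of their parallel sections. Dikin, Stewart and Todd \cite{Dikin,Stewart,Todd} showed that projections onto a fixed subspace are bounded uniformly over positive diagonal weights, and Forsgren and Sporre \cite{FS} extended this to weights of the form \eqref{fg}. We prove that no other family of positive definite weights has this property for every subspace (Theorem~\ref{matrix}). We are not aware of an earlier statement of this converse, of the characterization for general maximal monotone laws, or of the exponent \eqref{alpha}.

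Section~\ref{sec2} collects notation and elementary consequences of passivity. The characterizations are proved in Section~\ref{sec3}. They are applied to variational inequalities in Section~\ref{sec4}, and Coulomb friction is studied in Section~\ref{sec5}. Section~\ref{sec6} contains three limiting examples, and Section~\ref{sec7} lists some open questions.

\section{Notation and preliminaries}\label{sec2}

All spaces are Euclidean. We write $\Pi_E$ for the orthogonal projector onto a subspace $E$, and $N_\Omega$ and $\proj_\Omega$ for the normal cone to, and the projection onto, a nonempty closed convex set $\Omega$. The dual of a cone $K$ is $K^*:=\{a:\ip as\ge0\text{ for all }s\in K\}$. The resolvent of $\F$ is $J_\F:=(I+\F)^{-1}$. When $\F$ is maximal monotone, $J_\F$ and $I-J_\F$ are defined everywhere and nonexpansive. Lipschitz and H\"older continuity are always meant globally, on the set where the mapping is defined. A trajectory of $(\mathcal L_e)$ is an absolutely continuous function for which \eqref{sys} holds almost everywhere.

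We use two known facts, from \cite[Theorem 12.41]{RW} and \cite{BH} respectively.

\begin{proposition}\label{known}
Let $\mathcal A:\R^m\rightrightarrows\R^m$ be maximal monotone.
\begin{itemize}
\item[(i)] The closure $Z$ of $\rge\mathcal A$ is convex, and $\ri Z\subset\rge\mathcal A$.
\item[(ii)] If $D$ is symmetric and positive semidefinite, then $\mathcal A+D$ is maximal monotone, and $\rge(\mathcal A+D)$ has the same closure as $\rge\mathcal A+\rge D$.
\end{itemize}
\end{proposition}

\begin{definition}
Let $f$ be $L_f$-Lipschitz continuous, with $L_f>0$. The system $(f,B,C,D)$ is \emph{passive} if there are a symmetric positive definite matrix $P$ and $\mu\ge0$ such that, with $R:=PB-C^T$,
\begin{equation}\label{pass}
\ip{P(f(x)-f(x'))}{x-x'}+\ip{Rb}{x-x'}+\ip{Db}b\ge\mu\|x-x'\|^2
\end{equation}
for all $x,x',b$. It is \emph{strictly passive} if one can take $\mu>0$.
\end{definition}

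The case $\mu=0$ is the definition in \cite{KL}. When estimating trajectories or equilibria, we may assume $P=I$ by using the inner product $\ip{P\cdot}{\cdot}$ on the state space.

Passivity implies that $D$ is monotone. For a monotone $D$, let $\Pi$ be the orthogonal projector onto $\rge(D+D^T)$. Then $\ip{Db}b\ge c\|\Pi b\|^2$ for some $c>0$. We call $D$ \emph{cocoercive} if $\ip{Db}b\ge c'\|Db\|^2$ for some $c'>0$. In that case $D$ and $D^T$ vanish on $\ker(D+D^T)$, so
\begin{equation}\label{coco}
D=\Pi D\Pi .
\end{equation}

Given $u\in\Phi_D(Cx+e)$ and $u'\in\Phi_D(Cx'+e')$, we write
\begin{equation}\label{diff}
z=x-x',\quad b=u-u',\quad\varepsilon=e-e',\quad a=Cz-Db+\varepsilon,\quad w=f(x)-f(x')+Bb.
\end{equation}
Thus $(a,b)$ is a difference of two points of $\gph\F$, and $\dot z=-w$ along two trajectories.

\begin{lemma}\label{basic}
Let $\F$ and $D$ be monotone. Then $\Pi\Phi_D$ is single-valued. If $(f,B,C,D)$ is passive and $\ell:=\|P\|L_f$, then
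\begin{equation}\label{Rb}
\|Rb\|^2\le4\ell\ip{Db}b\quad\text{for all }b\in\R^m,
\end{equation}
so that $R=R\Pi$. Moreover, in the notation \eqref{diff},
\begin{equation}\label{energy}
\ip{Pw}z\ge\mu\|z\|^2-\ip b\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
If $u\in\Phi_D(e)$ and $u'\in\Phi_D(e')$, the monotonicity of $\F$ gives
\begin{equation}\label{mono}
\ip{Db}b\le\ip b{e-e'},\qquad b=u-u'.
\end{equation}
Hence $\Pi b=0$ if $e=e'$. Taking $x-x'=-Rb/(2\ell)$ in \eqref{pass} gives \eqref{Rb}. Finally,
\[
\ip{Pw}z=\ip{P(f(x)-f(x'))+Rb}z+\ip{Db}b+\ip ab-\ip b\varepsilon,
\]
and \eqref{energy} follows from \eqref{pass} and $\ip ab\ge0$.
\end{proof}

By \eqref{energy}, a strictly passive system has at most one equilibrium for each offset.

Two families of systems will serve as tests. For a matrix $M$ with $m$ columns, put $S=M^TM$. The following systems $(f,B,C,D)$ are strictly passive with $P=I$:
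\begin{align}
&(I,\ I+S^{1/2},\ I,\ S),&&\text{for which }g=I+S^{1/2}\Phi_S;\label{T1}\\
&(I,\ M,\ M^T,\ 0),&&\text{for which }x^*(e)=-M\Phi_S(e).\label{T2}
\end{align}
The second formula holds because \eqref{equil} reads $x=-Mu$ with $u\in\F(e-Su)$. If $M=p^T$ for a unit vector $p$, both formulas involve only the real function
\[
h_p:=p^T(\F^{-1}+pp^T)^{-1}.
\]
Explicitly, $h_p(y+\ip pu p)=\ip pu$ for $(y,u)\in\gph\F$.

\begin{remark}
Condition \eqref{range} is not needed for the maximal monotonicity of $g+G$; for linear $f$, see \cite{CS}. Indeed, let the system be passive and $G$ maximal monotone. For $x=J_{\gamma G}(s)$ and $x'=J_{\gamma G}(s')$, we have $s-s'=z+\gamma C^Tb$ for suitable $u,u'$. By \eqref{Rb} and \eqref{mono},
\[
\|\gamma Rb\|^2\le4\ell\gamma^2\ip{C^Tb}z\le\gamma\ell\|s-s'\|^2 .
\]
So $s\mapsto x_0-\gamma g(J_{\gamma G}(s))$ is a contraction for every $x_0$ if $\gamma\ell\le1/4$. Its fixed point shows that $x_0\in\rge(I+\gamma(g+G))$, and $g+G$ is monotone by \eqref{energy}. Our negative results therefore concern regularity and accuracy, and do not affect the convergence of the exact proximal point iteration of \cite{KL}.
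\end{remark}

\section{Main results}\label{sec3}

We work under the following assumptions. The law $\F$ is fixed, while the system and its state dimension vary.

\medskip
\noindent\textbf{Assumption 1:} The operator $\F:\R^m\rightrightarrows\R^m$ is maximal monotone.

\medskip
\noindent\textbf{Assumption 2:} The matrix $D$ is cocoercive.

\medskip
Consider the cone of increments of $\F$,
\[
\Sigma:=\{t(y-y',u-u'):\ t>0,\ u\in\F(y),\ u'\in\F(y')\}.
\]

\begin{definition}\label{stable}
A monotone operator $\F$ is \emph{stably monotone} if
\[
(a_n,b_n)\in\Sigma,\quad a_n\to a\qquad\Longrightarrow\qquad\liminf_{n\to\infty}\ip a{b_n}\ge0 .
\]
\end{definition}

The sequence $(b_n)$ may be unbounded, so this does not follow from $\ip{a_n}{b_n}\ge0$. The definition is unchanged if $\Sigma$ is replaced by its closure.

\begin{remark}\label{class}
The following monotone operators are stably monotone.
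\begin{itemize}
\item Operators on $\R$, because $a_n$ eventually has the sign of $a$ if $a\ne0$.
\item Lipschitz continuous mappings, because $(b_n)$ is bounded.
\item Operators with $\ip ab\ge\theta\|a\|\|b\|$ on $\Sigma$ for some $\theta>0$, such as the gradient of $\|\cdot\|^r$ for $1<r<\infty$.
\end{itemize}
Directly from the definition, the class is closed under sums, Cartesian products and the operation $\F\mapsto M^T\F(M\cdot+\,y_0)$.
\end{remark}

\begin{lemma}\label{rankone}
Let Assumption 1 hold. If $h_p$ is Lipschitz continuous for every unit vector $p$, then $\F$ is stably monotone.
\end{lemma}

\begin{proof}
Fix $p$, let $L$ be a Lipschitz constant of $h_p$, and extend $h_p$ by continuity to the closure $Z$ of its domain $\rge(\F^{-1}+pp^T)$. By Proposition~\ref{known}, $Z$ is convex, $Z+\R p=Z$, and $\ri Z$ lies in the domain. If $e\in\ri Z$ and $\Delta=h_p(e+tp)-h_p(e)$, then \eqref{mono} gives $\Delta^2\le t\Delta$. Hence
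\begin{equation}\label{slope}
h_p(e+tp)-h_p(e)\ge\min\{0,t\}\qquad(t\in\R),
\end{equation}
and by continuity this holds for all $e\in Z$.

Let $(a,b)$ be a difference of two points of $\gph\F$. Put $\alpha=\ip pa$, $\beta=\ip pb$ and $r=L\|a-\alpha p\|$. The two corresponding arguments of $h_p$ differ by $(a-\alpha p)+(\alpha+\beta)p$, and the two values differ by $\beta$. Moving first along $p$ and using \eqref{slope}, we get
\[
\beta\ge\min\{0,\alpha+\beta\}-r .
\]
If $\alpha>r$, the minimum cannot be $\alpha+\beta$, and so $\beta\ge-r$. This implication is positively homogeneous, so it holds on $\Sigma$.

Now let $(a_n,b_n)\in\Sigma$ and $a_n\to a\ne0$, and take $p=a/\|a\|$. Then $\alpha_n\to\|a\|$ and $r_n\to0$. Thus $\ip p{b_n}\ge-r_n$ for large $n$, as required.
\end{proof}

\begin{lemma}\label{lip}
If $\F$ is stably monotone and Assumption 2 holds, then $\Pi\Phi_D$ is Lipschitz continuous.
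\end{lemma}

\begin{proof}
Otherwise there are $(a_n,b_n)\in\Sigma$ with $\|\Pi b_n\|=1$ and $a_n+Db_n\to0$. We may assume $\Pi b_n\to b$. By \eqref{coco}, $a_n\to a:=-Db$ and
\[
\ip a{b_n}=-\ip{Db}{\Pi b_n}\to-\ip{Db}b<0,
\]
a contradiction.
\end{proof}

The next lemma provides a polyhedral Lyapunov function. Its role is that of the convex set in the Lipschitz criterion of Dupuis and Ishii \cite{DI}. Here it is obtained by compactness.

\begin{lemma}\label{lyap}
Let $\F$ be stably monotone, let Assumption 2 hold, and let the system be strictly passive with $P=I$. There are $\delta>0$ and finitely many vectors $q_i$ such that $V(z):=\max_i\ip{q_i}z$ satisfies $\|z\|\le V(z)\le2\|z\|$ and, in the notation \eqref{diff},
\begin{equation}\label{decay}
z\ne0,\quad\|\varepsilon\|\le\delta\|z\|,\quad\ip{q_i}z=V(z)\qquad\Longrightarrow\qquad\ip{q_i}w\ge\tfrac\mu2V(z).
\end{equation}
\end{lemma}

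\begin{proof}
We claim that for every unit vector $p\in\R^d$ there are $c_p\in[\frac12,1)$ and $\delta_p>0$ such that
\begin{equation}\label{local}
\ip pz>c_p\|z\|,\quad\|\varepsilon\|\le\delta_p\|z\|\qquad\Longrightarrow\qquad\ip pw\ge\tfrac\mu2\|z\| .
\end{equation}
Suppose not, and divide the quantities \eqref{diff} by $\|z\|$. We obtain $z_n\to p$, $\varepsilon_n\to0$, $(a_n,b_n)\in\Sigma$ and difference quotients $\phi_n$ of $f$ such that
\[
a_n=Cz_n-Db_n+\varepsilon_n,\qquad\ip p{\phi_n+Bb_n}<\mu/2 .
\]
The sequence $(\phi_n)$ is bounded, and so is $(\Pi b_n)$ by Lemma~\ref{lip}. We may assume $\phi_n\to\phi$ and $\Pi b_n\to b$. Then $a_n\to a:=Cp-Db$. By \eqref{coco} and $R=R\Pi$, we can pass to the limit in \eqref{pass}, which gives $\ip p{\phi+Rb}+\ip{Db}b\ge\mu$. On the other hand,
\[
\ip p{\phi_n+Bb_n}=\ip p{\phi_n+R\Pi b_n}+\ip{Db}{\Pi b_n}+\ip a{b_n}.
\]
By stable monotonicity, the lower limit of the right side is at least $\mu$. This contradiction proves the claim.

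Finitely many of the open caps $\{z:\ip pz>c_p\}$, with centers $p_i$, cover the unit sphere. Put $q_i=p_i/c_{p_i}$ and $\delta=\min_i\delta_{p_i}$. For $z\ne0$ we have $\|z\|<V(z)\le2\|z\|$. In particular, every maximizing index satisfies $\ip{p_i}z>c_{p_i}\|z\|$. If $\|\varepsilon\|\le\delta\|z\|$, then \eqref{local} yields $\ip{q_i}w\ge\frac\mu2\|z\|/c_{p_i}\ge\frac\mu2V(z)$.
\end{proof}

\begin{theorem}\label{main}
Under Assumption 1, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\F$ is stably monotone.
\item[(b)] For every passive system satisfying Assumption 2, the mapping $g$ in \eqref{split} is Lipschitz continuous.
\item[(c)] For every strictly passive system satisfying Assumption 2, there are $\kappa,\nu>0$ such that any trajectories $x$ of $(\mathcal L_e)$ and $x'$ of $(\mathcal L_{e'})$ on $[0,t]$ satisfy
\[
\|x(t)-x'(t)\|\le\kappa\Big(\exp(-\nu t)\|x(0)-x'(0)\|+\sup_{[0,t]}\|e-e'\|\Big).
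\]
\item[(d)] For every strictly passive system satisfying Assumption 2, the mapping $e\mapsto x^*(e)$ is Lipschitz continuous.
\item[(e)] For every unit vector $p$, the equilibrium $-h_p(e)$ of the scalar system $\dot x\in-x-p^T\F(xp+e)$ is Lipschitz continuous in $e$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $g=Pf+R\Pi\Phi_DC$, Lemma~\ref{lip} shows that (a) implies (b). Each of (b) and (d) implies (e), by \eqref{T1} and \eqref{T2} with $M=p^T$. Lemma~\ref{rankone} shows that (e) implies (a). Applying (c) to constant trajectories and letting $t\to\infty$ gives (d).

It remains to deduce (c) from (a). Assume $P=I$, take $V$ and $\delta$ from Lemma~\ref{lyap}, and put $\eta=\sup_{[0,t]}\|e-e'\|$. The function $V(z(\cdot))$ is absolutely continuous. At almost every time its derivative is $-\ip{q_i}w$ for any maximizing index $i$, because $V(z(\cdot))-\ip{q_i}{z(\cdot)}$ has a minimum there. By \eqref{decay}, this derivative is at most $-\frac\mu2V(z)$ whenever $V(z)>2\eta/\delta$. Hence
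\[
V(z(t))\le\max\{\exp(-\mu t/2)V(z(0)),\ 2\eta/\delta\},
\]
which gives (c).
\end{proof}

\begin{remark}
The same function controls Algorithm 2 of \cite{KL} with truncated inner loops. Suppose that each step returns $x_n$ and $(y_n,u_n)\in\gph\F$ with
\[
x_{n-1}=x_n+\gamma P(f(x_n)+Bu_n),\qquad\|y_n+Du_n-Cx_n\|\le\eta .
\]
Let $\F$ be stably monotone, and let the system be strictly passive, satisfy Assumption 2 and have an equilibrium $x^*(0)$. Apply Lemma~\ref{lyap} to $(Pf,PB,C,D)$, with $z_n=x_n-x^*(0)$. It gives $V(z_{n-1})\ge(1+\gamma\mu/2)V(z_n)$ whenever $V(z_n)>2\eta/\delta$. Thus $\limsup_n\|z_n\|\le2\eta/\delta$ for every $\gamma>0$.
\end{remark}

Next we describe the stably monotone subdifferentials. The main step is a statement about matrices.

\begin{theorem}\label{matrix}
For a set $\mathcal Q$ of symmetric positive semidefinite $m\times m$ matrices, the following statements are equivalent.
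\begin{itemize}
\item[(i)] There are vectors $v_1,\dots,v_N$ such that every $Q\in\mathcal Q$ has the form \eqref{fg}.
\item[(ii)] For every subspace $E$ there is $\kappa_E$ such that $\|Qs\|\le\kappa_E\|\Pi_EQs\|$ for all $s\in E$ and $Q\in\mathcal Q$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication from (i) to (ii) is essentially known \cite{FS,Stewart,Todd}, and we include a proof. Only finitely many sign patterns $(\operatorname{sgn}\ip{v_j}s)_j\in\{-1,0,1\}^N$ occur for $s\in E$. For each, fix a representative $\bar s\in E$, scaled so that $|\ip{v_j}{\bar s}|\ge\|v_j\|$ whenever $\ip{v_j}{\bar s}\ne0$. If $s$ has the pattern of $\bar s$, then
\[
\|Qs\|\le\sum_jw_j|\ip{v_j}s|\,\|v_j\|\le\sum_jw_j\ip{v_j}s\ip{v_j}{\bar s}=\ip{Qs}{\bar s}\le\|\bar s\|\,\|\Pi_EQs\| .
\]

We prove the converse by induction on $m$, the case $m\le1$ being trivial. Property (ii) is preserved under positive scaling and limits. So we may assume that $\mathcal Q$ is compact and consists of matrices of trace one. It then suffices to prove (i) for a neighborhood in $\mathcal Q$ of each $Q_0\in\mathcal Q$.

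Let $E=\ker Q_0$, a proper subspace, possibly zero. With respect to $E\oplus E^\perp$, write
\[
Q=\begin{pmatrix}A&Y^T\\Y&W\end{pmatrix},\qquad Q_0=\begin{pmatrix}0&0\\0&W_0\end{pmatrix},
\]
where $W_0$ is positive definite. For a subspace $E'\subset E$ and $s\in E'$, we have
\[
\|As\|\le\|Qs\|\le\kappa_{E'}\|\Pi_{E'}Qs\|=\kappa_{E'}\|\Pi_{E'}As\| .
\]
By induction, there are finitely many unit vectors $v_j\in E$, independent of $Q$, such that $A=\sum_jw_jv_jv_j^T$ with $w_j\ge0$. Note that $\sum_jw_j=\tr A$.

Property (ii) for $E$ itself gives $\|Ys\|\le\kappa_E\|As\|$ on $E$. Therefore $Y=XA$ for some linear mapping $X:E\to E^\perp$ with $\|X\|\le\kappa_E$. Fix finitely many vectors $r_l\in E^\perp$ whose convex hull contains the ball of radius $\kappa_E$ in $E^\perp$. Write $Xv_j=\sum_l\theta_{jl}r_l$ as a convex combination, and set
\[
Q':=\sum_{j,l}w_j\theta_{jl}(v_j+r_l)(v_j+r_l)^T .
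\]
The upper left block of $Q'$ is $A$, and its lower left block is $\sum_jw_jXv_jv_j^T=Y$. Its lower right block $W'$ has norm at most $(\tr A)\max_l\|r_l\|^2$. Hence
\[
Q=Q'+\begin{pmatrix}0&0\\0&W-W'\end{pmatrix},\qquad W-W'\to W_0\ \text{ as }Q\to Q_0 .
\]
In the space of symmetric operators on $E^\perp$, $W_0$ is interior to a simplex whose vertices are positive definite. For $Q$ near $Q_0$, this simplex contains $W-W'$. The vectors $v_j+r_l$, together with an eigenbasis of each vertex, then represent every such $Q$ in the form \eqref{fg}.
\end{proof}

\begin{remark}
Suppose that the matrices in $\mathcal Q$ are positive definite, and let the columns of $U$ be a basis of $E$. The inequality in (ii) says that the weighted least squares operators $(U^TQU)^{-1}U^TQ$ are bounded over $Q\in\mathcal Q$. So the families of weights treated in \cite{FS} are the only ones for which the Dikin--Stewart--Todd bound holds for every $U$.
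\end{remark}

\begin{theorem}\label{subdiff}
Let $\F=\partial\varphi$, where $\varphi:\R^m\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The statements of Theorem~\ref{main} hold if and only if there are vectors $v_1,\dots,v_N$ such that the Jacobian of $J_\F$ has the form \eqref{fg} wherever it exists.
\end{theorem}

\begin{proof}
The mapping $J_\F$ is nonexpansive and is the gradient of a convex function. Its Jacobians therefore form a set $\mathcal Q$ of symmetric positive semidefinite matrices of norm at most one. Since $(J_\F(s),s-J_\F(s))\in\gph\F$, every pair $(Qs,s-Qs)$ with $Q\in\mathcal Q$ lies in the closure of $\Sigma$.

Suppose that $\mathcal Q$ has no representation \eqref{fg}. By Theorem~\ref{matrix}, there are a subspace $E$, vectors $s_n\in E$ and $Q_n\in\mathcal Q$ such that $a_n:=Q_ns_n$ converges to a unit vector $a\in E^\perp$. Then $\ip a{s_n-a_n}\to-1$, so $\F$ is not stably monotone.

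Conversely, suppose that the representation exists. Let $\mathcal K$ be the compact convex set of matrices \eqref{fg} of norm at most one. The Jacobians of the mollifications of $J_\F$ lie in $\mathcal K$. Integrating along a segment and passing to the limit, we find that
\begin{equation}\label{mean}
\text{for every }(a,b)\in\Sigma\text{ there is }Q\in\mathcal K\text{ with }a=Q(a+b).
\end{equation}
Fix a unit vector $p$, put $E=p^\perp$, and write $a+b=s+\tau p$ with $s\in E$. Theorem~\ref{matrix}, applied to $\mathcal K$, gives
\[
\|a\|\le\|Qs\|+|\tau|\le\kappa_E\|\Pi_EQs\|+|\tau|\le\kappa_E\|\Pi_Ea\|+(\kappa_E+1)|\tau| .
\]
The increment of the argument of $h_p$ is $a+\ip pbp=\Pi_Ea+\tau p$, and the increment of its value is $\tau-\ip pa$. So $h_p$ is Lipschitz continuous, which is statement (e).
\end{proof}

For the systems \eqref{T1} with $M=p^T$, the formula of \cite[Lemma 7]{KL} would give the Lipschitz constant $2$ for every $p$. Without \eqref{range}, no bound independent of $p$ is possible for multivalued laws, apart from trivial cases.

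\begin{proposition}\label{const}
Let Assumption 1 hold with $m\ge2$. Suppose that $\dom\F$ is not a single point and that some set $\F(y)$ has more than one element. Then the functions $h_p$, $\|p\|=1$, have no common Lipschitz constant.
\end{proposition}

\begin{proof}
Suppose that $L$ is a common constant. Let $(a,b)\in\Sigma$ with $a\ne0$, and put $s=a+b$, so that $\ip as>0$. Write $a=\tau s/\|s\|+\alpha p$, where $\tau>0$ and $p$ is a unit vector orthogonal to $s$. Then $\ip pb=-\alpha$ and $\|a+\ip pbp\|=\tau$, whence $|\alpha|\le L\tau$. So the angle between $a$ and $s$ is at most $\theta:=\arctan L$.

The set $Z=J_\F^{-1}(y)=y+\F(y)$ is closed and convex, has two distinct points, and is not $\R^m$. If $t\notin Z$, all the vectors $t-s$ with $s\in Z$ make an angle at most $\theta$ with $J_\F(t)-y$. Any two of them thus make an angle at most $2\theta<\pi$. It follows that the midpoint of two distinct points of $Z$ is interior to $Z$. The largest closed ball in $Z$ with that center touches the boundary of $Z$. Since $m\ge2$, points outside $Z$ near the contact point see this ball under angles arbitrarily close to $\pi$, a contradiction.
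\end{proof}

The angle condition in this proof says that $J_\F$ is $\delta$-monotone in the sense of Kovalev \cite{Kovalev}, and the second paragraph is a special case of his injectivity result for such mappings.

\section{Applications to variational inequalities}\label{sec4}

Let $\Omega\subset\R^m$ be nonempty, closed and convex. For $\F=N_\Omega$, the operator $\Phi_D=(N_\Omega^{-1}+D)^{-1}$ is the one used in \cite{KL} to solve quasi-variational inequalities. For $\F=N_\Omega^{-1}$, the set $\Phi_D(e)$ consists of the solutions of the affine variational inequality $e\in Du+N_\Omega(u)$. In both cases Theorem~\ref{subdiff} takes a geometric form, which is a counterpart of the theorem of Walkup and Wets \cite{WW}.

\begin{corollary}\label{poly}
Let $\F=N_\Omega$ or $\F=N_\Omega^{-1}$. The statements of Theorem~\ref{main} hold if and only if $\Omega$ is a polyhedron.
\end{corollary}

\begin{proof}
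Both operators are subdifferentials, with resolvents $\proj_\Omega$ and $I-\proj_\Omega$. If $\Omega$ is a polyhedron, these mappings have finitely many Jacobians, and Theorem~\ref{subdiff} applies.

Conversely, suppose that the statements hold, so that \eqref{mean} holds. For $\sigma\in\{-1,1\}^N$, let $K_\sigma=\{s:\sigma_j\ip{v_j}s\ge0\text{ for all }j\}$. By \eqref{mean},
\[
(a+b,a)\in\Gamma:=\bigcup_\sigma K_\sigma\times K_\sigma^*\qquad\text{for all }(a,b)\in\Sigma .
\]
The set $\Gamma$ is closed and invariant under positive scaling of either component. Let $n\in N_\Omega(y)$ and $y'\in\Omega$. If $\F=N_\Omega$, take $(a,b)=(y-y',tn)$ and let $t\to\infty$, to get $(n,y-y')\in\Gamma$. If $\F=N_\Omega^{-1}$, take $(a,b)=(tn,y-y')$ and let $t\downarrow0$, to get $(y-y',n)\in\Gamma$. In either case, $n\in K$ and $y-y'\in K^*$ for some member $K$ of a fixed finite family of polyhedral cones.

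Let $K(n)$ be the intersection of the members that contain $n$. As $y'$ was arbitrary, $K(n)\subset N_\Omega(y)$. Only finitely many cones $K_i$ arise as $K(n)$. For each, choose $y_i\in\Omega$ with $K_i\subset N_\Omega(y_i)$. The polyhedron $\bigcap_i(y_i-K_i^*)$ then contains $\Omega$. If $x\notin\Omega$, put $n=x-\proj_\Omega(x)$ and let $K_i=K(n)$. We have
\[
\ip nx>\ip n{\proj_\Omega(x)}\ge\ip n{y_i},
\]
so $x\notin y_i-K_i^*$. Hence the polyhedron equals $\Omega$.
\end{proof}

\section{Applications to Coulomb friction}\label{sec5}

Let $\Sign:=\partial\|\cdot\|$. Thus $\Sign(y)=\{y/\|y\|\}$ for $y\ne0$, and $\Sign(0)$ is the closed unit ball. In this section
\begin{equation}\label{coul}
\F(y_1,\dots,y_k)=\Sign(y_1)\times\dots\times\Sign(y_k),\qquad y_i\in\R^{m_i}.
\end{equation}
We have $\F=N_\Omega^{-1}$, where $\Omega$ is a product of $k$ balls. By Corollary~\ref{poly}, $\F$ is not stably monotone as soon as some $m_i\ge2$. The following inequality takes the place of Definition~\ref{stable}.

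\begin{lemma}\label{sign}
Let $u\in\Sign(y)$, $u'\in\Sign(y')$, $a=y-y'$ and $b=u-u'$. For every $\tilde a\ne0$,
\[
\ip{\tilde a}b\ge-2\|\tilde a-a\|^2/\|\tilde a\| .
\]
\end{lemma}

\begin{proof}
We have $\ip ab=(\|y\|+\|y'\|)(1-\ip u{u'})\ge\frac12\|a\|\|b\|^2$. Put $r=\|\tilde a-a\|$. Since $\|b\|\le2$,
\[
\ip{\tilde a}b\ge\tfrac12(\|\tilde a\|-r)\|b\|^2-r\|b\|\ge\tfrac12\|\tilde a\|\|b\|^2-2r\|b\|\ge-2r^2/\|\tilde a\| .\qedhere
\]
\end{proof}

The upper bound below uses a maximum of shifted quadratic functions, a device from the theory of the polyhedral play operator \cite{Krejci}. The lower bound uses a chain of squares, as in the standard examples for H\"older error bounds \cite{Sturm,WP}.

\begin{theorem}\label{friction}
Let $\F$ be given by \eqref{coul} and $\alpha_k$ by \eqref{alpha}.
\begin{itemize}
\item[(i)] For every strictly passive system with $D=0$, there are $\kappa,\nu>0$ such that any trajectories $x$ of $(\mathcal L_e)$ and $x'$ of $(\mathcal L_{e'})$ on $[0,t]$ satisfy
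\[
\|x(t)-x'(t)\|\le\kappa\Big(\exp(-\nu t)\|x(0)-x'(0)\|+\sup_{[0,t]}\|e-e'\|^{\alpha_k}\Big).
\]
\item[(ii)] Let Assumption 2 hold. If the system is passive, then $g-Pf$ is $\alpha_k$-H\"older continuous. If it is strictly passive, then so is $e\mapsto x^*(e)$.
\item[(iii)] Let $m_1=\dots=m_k=2$. There are $M\in\R^{k\times2k}$, an offset $e^0$ and a unit vector $q$ such that the system \eqref{T2} has an equilibrium for every offset, and
\begin{equation}\label{lower}
\|x^*(e^0+\delta q)-x^*(e^0)\|\ge8^{-2^k}\delta^{\alpha_k}\qquad(0<\delta\le1).
\end{equation}
In this case none of the exponents in (i) and (ii) can be increased.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assume $P=I$. Then $B=C^T$ by \eqref{Rb}, and $f$ is $\mu$-strongly monotone. The letter $\kappa$ denotes constants that depend only on the system. Put $\eta=\sup_{[0,t]}\|e-e'\|$. Since $\F$ has bounded range, \eqref{energy} gives $\frac d{dt}\|z\|^2\le-2\mu\|z\|^2+\kappa\eta$. As $\alpha_k>1/2$, this settles the cases $\eta=0$ and $\eta\ge1$.

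Let $0<\eta<1$. Put $\rho=\eta^{\alpha_k}$ and $r_j=\rho^{\,2-2^{j-k}}$ for $0\le j\le k$. Then
\begin{equation}\label{scales}
\eta=r_0\le r_1\le\dots\le r_k=\rho,\qquad r_j^2/r_{j+1}=\rho^2 .
\end{equation}
Write $C=(C_1,\dots,C_k)$ according to the blocks of \eqref{coul}. For $S\subset\{1,\dots,k\}$, let $E_S=\bigcap_{i\in S}\ker C_i$, with $E_\emptyset=\R^d$. Define
\[
V(z):=\max_S\Big(\|\Pi_{E_S}z\|^2+|S|\,r_{|S|}^2\Big),
\]
so that $\|z\|^2\le V(z)\le\|z\|^2+k\rho^2$.

Let $S$ attain the maximum, and put $j=|S|$ and $\tilde z=\Pi_{E_S}z$. Comparison with the empty set gives $\|z-\tilde z\|^2\le jr_j^2$. In the notation \eqref{diff}, it follows that $\|C_i\tilde z-a_i\|\le\kappa r_j$ for all $i$. If $i\in S$, then $C_i\tilde z=0$. If $i\notin S$, comparison with $S\cup\{i\}$ gives
\[
\dist(\tilde z,E_{S\cup\{i\}})^2\ge(j+1)r_{j+1}^2-jr_j^2\ge r_{j+1}^2 .
\]
Since $E_{S\cup\{i\}}$ is the kernel of the restriction of $C_i$ to $E_S$, we get $\|C_i\tilde z\|\ge r_{j+1}/\kappa$. Lemma~\ref{sign} and \eqref{scales} now yield $\ip{C\tilde z}b\ge-\kappa\rho^2$. Also,
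\[
\ip{\tilde z}{f(x)-f(x')}\ge\mu\|z\|^2-L_f\sqrt k\,\rho\|z\| .
\]
As in the proof of Theorem~\ref{main}, we conclude that almost everywhere
\[
\frac d{dt}V(z)=-2\ip{\tilde z}w\le-\mu\|z\|^2+\kappa\rho^2\le-\mu V(z)+\kappa\rho^2 .
\]
Gronwall's inequality gives (i).

(ii) We reduce to the case $D=0$. Suppose first that the system is strictly passive. On $\R^d\times\rge\Pi$, define
\[
\hat f(x,v)=(Pf(x)+Rv,\ D^Tv),\qquad\hat C(x,v)=Cx-Dv .
\]
For an increment $(z,v)$ of the argument, the inner product with the increment of $\hat f$ is at least $\mu\|z\|^2$ by \eqref{pass}. It is also at least $c\|v\|^2-\|R\|\|z\|\|v\|$. A suitable convex combination of these two bounds shows that $\hat f$ is strongly monotone. So $(\hat f,\hat C^T,\hat C,0)$ is strictly passive.

If $x$ solves \eqref{equil} with multiplier $u$, then $(x,\Pi u)$ is an equilibrium of this new system for the same offset, by \eqref{coco} and $R=R\Pi$. Applying (i) to constant trajectories shows that $x^*$ is $\alpha_k$-H\"older continuous.

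The same construction without the variable $x$ requires only Assumption 2, and its equilibrium is $\Pi\Phi_D(e)$. Hence $\Pi\Phi_D$ is $\alpha_k$-H\"older continuous, and so is $g-Pf=R\Pi\Phi_DC$ for every passive system.

(iii) Write $u_i=(\xi_i,\zeta_i-1)$, so that $u\in\Omega$ if and only if $\xi_i^2+\zeta_i^2\le2\zeta_i$ for all $i$. Let $u^0$ correspond to $\xi=\zeta=0$. Define $M$, $q$ and $e^0$ by
\[
M(u-u^0)=(\zeta_1,\ \zeta_2-\xi_1,\ \dots,\ \zeta_k-\xi_{k-1}),\qquad\ip qu=\xi_k,\qquad e^0=M^TMu^0 .
\]
For every $e$, we have $x^*(e)=-Mu$, where $u$ minimizes $\frac12\|Mu\|^2-\ip eu$ over the compact set $\Omega$. For $e=e^0+\delta q$, this amounts to minimizing
\begin{equation}\label{obj}
\tfrac12\|M(u-u^0)\|^2-\delta\xi_k .
\end{equation}
In particular, $x^*(e^0)=-Mu^0$.

Write $\delta=t^{2^{k+1}-1}$ with $0<t\le1$. The point with $\xi_i=t^{2^{k-i}}$ and $\zeta_i=\xi_i^2$ lies in $\Omega$ and has $M(u-u^0)=(t^{2^k},0,\dots,0)$. The value of \eqref{obj} there is $-\delta t/2$. So every minimizer has $\xi_k\ge t/2$.

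For a minimizer, let $r=\|M(u-u^0)\|$, which is the left side of \eqref{lower}. We may assume $r\le1$. We have $\xi_1^2\le2r$ and $\xi_i^2\le2(|\xi_{i-1}|+r)$ for $i\ge2$, so $|\xi_i|\le4r^{2^{-i}}$ by induction. Therefore $r\ge(t/8)^{2^k}=8^{-2^k}\delta^{\alpha_k}$.

This proves \eqref{lower} and the optimality of the exponent for equilibria and trajectories. For $g-Pf$, use the system \eqref{T1} with the same $M$, and note that $\|(M^TM)^{1/2}b\|=\|Mb\|$.
\end{proof}

We now turn to the computation of equilibria. Write $\F_e:=\F(\cdot+e)$. A \emph{$\delta$-oracle} for $\F_e$ answers each query $(\gamma,s)$, where $\gamma>0$, with a point at distance at most $\delta$ from $J_{\gamma\F_e}(s)$.

\begin{corollary}\label{oracle}
Consider the system of Theorem~\ref{friction}(iii), and let $0<\delta\le1$. Suppose that an algorithm knows $f,B,C,D$ and $\F$, but accesses $e$ only through a $\delta$-oracle for $\F_e$. Whatever the number of queries, there are an offset $e$ and a $\delta$-oracle for which the distance from its output to $x^*(e)$ is at least $\frac12\,8^{-2^k}\delta^{\alpha_k}$. For randomized algorithms the same bound holds in expectation.
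\end{corollary}

\begin{proof}
The point $J_{\gamma\F_e}(s)=s-(I-J_{\gamma\F})(s+e)$ is a nonexpansive function of $e$. So the exact oracle for $e^0$ is also a $\delta$-oracle for $e^0+\delta q$. With this oracle, the algorithm behaves identically for the two offsets. The result follows from \eqref{lower} and the triangle inequality.
\end{proof}

\begin{remark}
For this system $x^*(e)=J_G(0)$, where $G=C^T\F_eC$. A single evaluation of the composite resolvent to within $\delta$ would give the equilibrium to within $\delta$. So the loss occurs in passing from resolvents of the feedback law to the resolvent of $G$. As $k$ grows, the fraction $1-\alpha_k$ of digits lost in the limit $\delta\to0$ tends to one half.
\end{remark}

\section{Examples}\label{sec6}

The first two examples show what can happen for other laws that are not stably monotone. The third shows that Assumption 2 cannot be omitted. We write $p$ for the first coordinate vector and $\mathbb B$ for the closed unit disc.

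\begin{example}
If $\F$ has bounded range, then $g-Pf$ is $\frac12$-H\"older continuous for every passive system, by \eqref{Rb} and \eqref{mono}. This exponent is attained in the plane by the relay with a dead zone, $\F=\partial\dist(\cdot,\mathbb B)$. For small $t>0$, its graph contains the pairs $(y,y)$ and $(y',0)$, where $y=(\sin t,\cos t)$ and $y'=(2\sin t,\sqrt{1-4\sin^2t})$. Thus
\[
h_p(2\sin t,\cos t)=\sin t,\qquad h_p\big(2\sin t,\sqrt{1-4\sin^2t}\,\big)=0,
\]
and the two arguments differ by $O(t^2)$.
\end{example}

\begin{example}
In general, $g$ and $x^*$ need not even be locally bounded. Let $\F=N_\Omega$, where
\[
\Omega=\{y\in\R^3:\ y_1\ge0,\ y_3\ge0,\ y_1y_3\ge y_2^2\}.
\]
For $t>0$, put $y=(t^{-1},t,t^3)$ and $u=-t^{-1}(1,-2t^{-2},t^{-4})$. The function $\ip u\cdot$ is nonpositive on $\Omega$ and vanishes at $y\in\Omega$, so $u\in N_\Omega(y)$. Hence $h_p(0,t,t^3)=-1/t$, whereas $h_p(0)=0$. The systems \eqref{T1} and \eqref{T2} with $M=p^T$ give the claim.
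\end{example}

\begin{example}\label{gyr}
On $\R^2\times\R^2$, let $\F=N_{\{0\}}\times\proj_{\mathbb B}$. This subdifferential is stably monotone by Remark~\ref{class}. Let
\[
D(u_1,u_2)=(pp^Tu_1+u_2,\ -u_1).
\]
Then $\ip{Du}u=\ip p{u_1}^2=\|\Pi u\|^2$, so $D$ is monotone but not cocoercive. The system $(I,I+\Pi,I,D)$ is passive, with $g=I+\Pi\Phi_D$. For $0<t<\pi/2$, put
\[
u_2=(\sin t,\cos t),\qquad u_1=\frac{2-\sin t}{\sin t}\,u_2,\qquad y=(0,u_1).
\]
Then $u\in\F(y)$ and $y+Du=((2,\cos t),0)$, while $\ip p{u_1}=2-\sin t$. Since $\sin t$ is not a Lipschitz function of $\cos t$ near $t=0$, the mapping $g$ is not Lipschitz continuous.
\end{example}

\section{Conclusions}\label{sec7}

In finite dimensions and for cocoercive feedthrough matrices, the Lipschitz continuity proved in \cite{KL} holds for all passive systems, without the range condition, exactly when the feedback law is stably monotone. The same condition decides the Lipschitz stability of equilibria and trajectories of strictly passive systems. For subdifferentials, it is a finite generation property of the Jacobians of the resolvent. For $k$ planar friction elements, it is replaced by the sharp exponent $2^k/(2^{k+1}-1)$.

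We leave three questions open. The first is to characterize the laws for which $g$ is Lipschitz continuous for all monotone $D$; by Example~\ref{gyr}, they form a strictly smaller class. The second is to find an analogue of Theorem~\ref{subdiff} for laws that are not subdifferentials. The third is whether the trajectory estimate of Theorem~\ref{friction}(i) keeps its exponent when $D\ne0$.

\begin{thebibliography}{99}

\bibitem{BH} H. Brezis, A. Haraux, Image d'une somme d'op\'erateurs monotones et applications, Israel J. Math. 23 (1976).

\bibitem{BT} B. Brogliato, A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, SIAM Rev. 62 (2020).

\bibitem{CS} M. K. Camlibel, J. M. Schumacher, Linear passive systems and maximal monotone mappings, Math. Program. 157 (2016).

\bibitem{Dikin} I. I. Dikin, On the convergence of an iterative process (in Russian), Upravlyaemye Sistemy 12 (1974).

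\bibitem{DI} P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991).

\bibitem{FS} A. Forsgren, G. Sporre, On weighted linear least-squares problems related to interior methods for convex quadratic programming, SIAM J. Matrix Anal. Appl. 23 (2001).

\bibitem{KL} P. Q. Khanh, B. K. Le, On the equilibria computation of set-valued Lur'e dynamical systems, arXiv:2505.15006 (2025).

\bibitem{Kovalev} L. V. Kovalev, Quasiconformal geometry of monotone mappings, J. Lond. Math. Soc. 75 (2007).

\bibitem{Krejci} P. Krej\v c\'\i, Evolution variational inequalities and multidimensional hysteresis operators, in: Nonlinear Differential Equations, Chapman \& Hall/CRC, 1999.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{Stewart} G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989).

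\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000).

\bibitem{TBP} A. Tanwani, B. Brogliato, C. Prieur, Well-posedness and output regulation for implicit time-varying evolution variational inequalities, SIAM J. Control Optim. 56 (2018).

\bibitem{Todd} M. J. Todd, A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990).

\bibitem{WW} D. W. Walkup, R. J.-B. Wets, A Lipschitzian characterization of convex polyhedra, Proc. Amer. Math. Soc. 23 (1969).

\bibitem{WP} T. Wang, J.-S. Pang, Global error bounds for convex quadratic inequality systems, Optimization 31 (1994).

\bibitem{Yen} N. D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, Math. Oper. Res. 20 (1995).

\end{thebibliography}

\end{document}
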